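\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Code Library Size Needed for Distributed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Luo's model of distributed communication, each transmitter fixes a finite library of channel codes before the channel is known. This paper determines how large the library must be. Consider $K$ transmitter-receiver pairs on a discrete memoryless network with $q$-ary inputs and arbitrary finite outputs, and a link layer that learns the channel and schedules the codes over time slots. For fixed $q$, $K\ge 36q$ and small $\delta$, we show that $\Theta(\delta^{-q}(\log K)^{(q-1)/2})$ codes per transmitter are necessary and sufficient to come within $\delta$ nats per user of Luo's achievable region in every network. The upper bound uses i.i.d.\ random codes, while the lower bound holds for arbitrary codes and decoders. With $o((\log K)^{(q-1)/2})$ codes, there are networks in which almost every pair could communicate at almost $\log q$, yet the library delivers a vanishing average rate. If the transmitters share one receiver, the size is $\Theta(\delta^{-(q+1)/2})$ for every $K\ge2$. Enlarging Luo's region by coded time sharing is far more expensive. For small $\delta\ge 6/\sqrt K$, the logarithm of the library size is then of order $\delta^{-2}\log K$, up to a factor $\log(1/\delta)$ in either direction. This lower bound also applies to the capacity region.
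\end{abstract}

\section{Introduction}
In the distributed communication model of \cite{LE,WL,Luo}, a transmitter holds a finite list of channel codes, called its code library. It picks one of them in each time slot and does not announce the choice. The receiver either decodes or reports a collision. Luo \cite{Luo} gave a region of choices in which a receiver recovers the message of its own transmitter, decoding interferers where this helps. He also proposed the library as the interface between the physical layer and the link layer, so that a network adapts to its environment by moving among library entries.

For a given library of i.i.d.\ random codes, this region cannot be enlarged except on its boundary \cite{BEK,THL}. Work on sharper error bounds \cite{FK,THL} also takes the library as given. What remains to be improved is the library itself. Section VI of \cite{Luo} observes that it has to be fixed before the environment is known, and leaves its design open. Its size matters, since it is both the number of actions of a link layer user and the number of codebooks per transmitter that a receiver has to search. One can of course quantize the rate and the input distribution. However, the quantization errors of $K$ transmitters act together on every receiver, and keeping the joint input distribution nearly unchanged takes a grid of size polynomial in $K$.

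We know of no earlier bounds on the library size for multiuser networks. For a single user, Shulman and Feder \cite{SF} bounded the loss from using one input distribution on all channels. The closest results concern grids of mixed strategies in $K$-player games. Babichenko, Barman and Peretz \cite{BBP} showed by sampling that probabilities with denominator $O(\log K)$ suffice for an approximate equilibrium. Arieli and Babichenko \cite[Proposition 1]{AB} constructed a game in which no grid point adjacent to the exact equilibrium is an approximate equilibrium unless the denominator is $\Omega(\sqrt{\log K})$. Their observing players count symbols in subsets of the other players, and we borrow this device. A lower bound for libraries has two further obstacles to overcome. General codes induce mixtures of product distributions rather than grid points, and the link layer can average losses over time.

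This paper gives upper and lower bounds on the library size, for a fixed input alphabet size $q$ and a small gap $\delta$ per user. First, for $K\ge36q$, approaching Luo's region in all networks takes $\Theta(\delta^{-q}(\log K)^{(q-1)/2})$ codes. Thus no choice of structured codes improves on the order attained by a grid of i.i.d.\ codes. Second, for large $K$, a library that is too small in its dependence on $K$ can lose almost the entire throughput. Third, we find the order for fixed $\delta$ when the output alphabets are restricted, and the order for all small $\delta$ when there is a common receiver. For bounded outputs, and for a common receiver, the size stays bounded as $K$ grows. Fourth, we show that improving Luo's region to the region with coded time sharing, or further to the capacity region, requires $K^{\Omega(1/(\delta^2\log(1/\delta)))}$ codes when $\delta\ge6/\sqrt K$. For coded time sharing, $K^{O(\log(1/\delta)/\delta^2)}$ codes suffice.

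\section{Problem Formulation}
\label{SecII}
Consider $K$ transmitter-receiver pairs with input alphabet $\cX=\{0,\dots,q-1\}$, $q\ge2$. A \emph{network} $W$ consists of a discrete memoryless channel from $(X_1,\dots,X_K)$ to a finite output $Y_j$ for each receiver $j$. Receiver $j$ wants only the message of transmitter $j$. Messages are independent and uniform, and coding takes place within a slot of $N$ symbols. Logarithms are natural. Unless stated otherwise, $c$, $C$ and $\delta_0$ denote positive constants that depend only on $q$ and may change from one occurrence to the next.

A \emph{code} of rate $r\ge0$ is a sequence, indexed by $N$, of codebooks with $\lfloor e^{Nr}\rfloor$ codewords. A \emph{library} of size $L$ gives each transmitter at most $L$ codes. The codebooks may be deterministic or random, may differ between transmitters, and may be designed jointly. They are known to the receivers, and they do not depend on $W$ or on the messages. An \emph{i.i.d.\ code} $(r,P)$ is the random code of \cite{Luo}, with all symbols drawn independently from $P$.

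A code index vector $\bg$ selects one code for each transmitter. The \emph{throughput} $t_k(\bg)$ equals the rate of the code of transmitter $k$ if receiver $k$ can decode it with average error probability tending to zero as $N\to\infty$. Otherwise $t_k(\bg)=0$. In this definition the receivers know $W$ and $\bg$, which only strengthens our lower bounds. The libraries in our upper bounds do not require the receivers to know $\bg$.

For a user subset $S$, write $r(S)=\sum_{k\in S}r_k$, and let $\bar S$ be its complement. Given independent inputs and a rate vector $\br$, consider the following condition at receiver $j$:
\begin{equation}\label{cond}
\begin{gathered}
\forall S\ni j,\ \exists\,\tilde S\subseteq S \text{ with } j\in\tilde S \text{ such that}\\
r(\tilde S)<I(X_{\tilde S};Y_j|X_{\bar S}).
\end{gathered}
\end{equation}
We use \cite[Theorem 1]{Luo} in the following form. For a finite library of i.i.d.\ codes, receiver $j$ has a decoder that does not know $\bg$ and has vanishing error probability. It outputs the correct message for every $\bg$ satisfying (\ref{cond}). For every other $\bg$, it outputs the correct message or a collision report.

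Let $\cR(W)$ be the convex hull of all $\br$ for which some product input distribution satisfies (\ref{cond}) at every $j$ with $r_j>0$. We call $\cR(W)$ Luo's region. It is what the link layer could obtain if every i.i.d.\ code were available.

A library has \emph{gap $\delta$} to $\cR$ if, for every network $W$ and every $\br\in\cR(W)$, some convex combination $\boldsymbol t$ of its throughput vectors satisfies
\begin{equation}\label{gap}
t_k\ge r_k-\delta,\qquad k=1,\dots,K.
\end{equation}
The convex combination represents scheduling over slots by a link layer that knows $W$. Let $L(K,\delta)$ be the smallest size of a library with gap $\delta$ to $\cR$. The gap to any other region is defined in the same way.

\section{Basic Library Size Theorems}
\label{SecIII}
Our main result gives the order of $L(K,\delta)$ in both parameters.

\begin{theorem}\label{T1}
For $K\ge36q$ and $0<\delta\le\delta_0$,
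\begin{equation}
c\,\frac{(\log K)^{\frac{q-1}{2}}}{\delta^{q}}\le L(K,\delta)\le C\,\frac{(\log K)^{\frac{q-1}{2}}}{\delta^{q}}.
\end{equation}
The upper bound holds for all $K\ge2$ and $0<\delta\le1$. It is attained by giving every transmitter the same set of i.i.d.\ codes.
\end{theorem}

The two bounds are proved in Appendices \ref{AppUpper} and \ref{AppLower}. The optimal library is explicit. Its rates are the multiples of $\delta/4$, and its input distributions form a grid of step about $\delta/\sqrt{\log K}$ in the square roots of the probabilities. We reduce the exponentially many inequalities in (\ref{cond}) to $K^2$ mutual informations and preserve these by randomized rounding. For the lower bound, we build a network in which about $\log K$ transmitters decide how much of the interference the other receivers can observe.

The next theorem shows that a library of too small an order in $K$ can lose almost everything.

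\begin{theorem}\label{T2}
For every $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $K_\gamma$, depending only on $q$ and $\gamma$, with the following property. Let $K\ge K_\gamma$, and take any library of size at most $c_\gamma(\log K)^{(q-1)/2}$. Then there are a network $W$ and a set of at least $(1-\gamma)K$ pairs such that:
\begin{enumerate}
\item $\cR(W)$ contains a vector that gives rate $(1-\gamma)\log q$ to each of these pairs.
\item For every $\bg$, the average throughput of these pairs is at most $\gamma\log q$, and all other pairs have zero throughput.
\end{enumerate}
\end{theorem}

Appendix \ref{AppT2} contains the proof. In particular, $L(K,\delta)$ has order $(\log K)^{(q-1)/2}$ for every fixed $\delta\in(0,\log q)$, not only for small $\delta$.

The receivers in these examples decode many interferers, so their output alphabets are large. This is unavoidable, and the dependence can be quantified. Let $L_B(K,\delta)$ be defined as $L(K,\delta)$, but over networks whose output alphabets have at most $e^B$ letters, where $B\ge2$.

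\begin{theorem}\label{T3}
Fix $\delta\in(0,\log q)$. As $\min\{K,B\}\to\infty$,
\begin{equation}
L_B(K,\delta)=\Theta\Big((\log\min\{K,B\})^{\frac{q-1}{2}}\Big),
\end{equation}
with constants depending on $q$ and $\delta$. The upper bound holds for all $K,B\ge2$.
\end{theorem}

Appendix \ref{AppT3} derives this from the two preceding results and their proofs.

\section{Transmitters with a Common Receiver}
\label{SecIV}
Suppose that all receivers observe the same output, so that $W$ is a multiple access channel with an arbitrary finite output alphabet. Let $L_{\rm mac}(K,\delta)$ be the smallest size of a library with gap $\delta$ to the capacity region of every such channel.

\begin{theorem}\label{T4}
For $K\ge2$ and $0<\delta\le\delta_0$,
\begin{equation}
c\,\delta^{-\frac{q+1}{2}}\le L_{\rm mac}(K,\delta)\le C\,\delta^{-\frac{q+1}{2}}.
\end{equation}
The upper bound is attained by i.i.d.\ codes.
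\end{theorem}

The proof is in Appendix \ref{AppT4}. With one receiver, the first order effects of rounding cancel when the link layer averages over slots. With separate receivers, the rate of a transmitter is limited by the worst of the receivers that decode it, and the worst one can change from slot to slot. This accounts for both the larger power of $1/\delta$ and the dependence on $K$ in Theorem \ref{T1}.

\section{Coded Time Sharing and the Capacity Region}
\label{SecV}
The standard way to enlarge $\cR(W)$ is coded time sharing \cite{Chang,BEK}. Let $V$ be a finite random variable, let the inputs be independent given $V$, and condition every mutual information in (\ref{cond}) on $V$. Denote the resulting region by $\cR_{\rm ts}(W)$. It is achievable \cite{BEK}. Let $L_{\rm ts}(K,\delta)$ be the smallest size of a library with gap $\delta$ to $\cR_{\rm ts}$.

\begin{theorem}\label{T5}
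For $6/\sqrt K\le\delta\le\delta_0$,
\begin{equation}
\frac{c\log K}{\delta^2\log(1/\delta)}\le\log L_{\rm ts}(K,\delta)\le\frac{C\log(1/\delta)\log K}{\delta^2}.
\end{equation}
The lower bound also holds for every library with gap $\delta$ to the capacity region.
\end{theorem}

The proof is in Appendix \ref{AppT5}. For a small fixed gap, this improvement of Luo's region raises the library size from a power of $\log K$ to a power of $K$. At $\delta=6/\sqrt K$, the size in Theorem \ref{T1} is polynomial in $K$, whereas $L_{\rm ts}$ is at least $e^{cK}$.

\section{Further Discussions}
\label{SecVI}
The lower bounds in Theorems \ref{T1}, \ref{T2} and \ref{T5} use only the library sizes of $O(\log K)$ transmitters, and these can be chosen freely. Hence all but $O(\log K)$ transmitters need a library of the stated size. Giving large libraries to a few designated transmitters does not help.

Our results are worst case statements about large codeword lengths. As in \cite{Luo}, a packet is either delivered whole or lost. The upper bounds show that a good schedule exists, but do not say how a distributed protocol would find it. The two bounds in Theorem \ref{T5} differ by a factor of order $\log^2(1/\delta)$. We do not know whether libraries of size polynomial in $K$ can approach the capacity region within every fixed gap.

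\section{Conclusion}
We determined the order of the code library size needed to approach Luo's region in all discrete memoryless networks with a given input alphabet. A grid of i.i.d.\ codes attains this order, and no other codes can do better. The size is polylogarithmic in the number of users for a fixed gap. Any scheme that comes within a small fixed gap of the rates of coded time sharing needs a polynomially large library.

\appendices

\section{Proof of the Upper Bound in Theorem \ref{T1}}
\label{AppUpper}

\noindent{\bf Step I:} Rewriting condition (\ref{cond})

Fix a receiver $j$, a user subset $D\ni j$, and a random ordering $\pi$ of $D$ that is independent of everything else. For $k\in D$, let $Z_{jk}$ consist of $\pi$, $Y_j$, and the inputs of the users preceding $k$ in $\pi$. The following lemma is a standard polymatroid argument; compare \cite{BEK}.

\begin{lemma}\label{L1}
Let the inputs be independent.

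(a) If (\ref{cond}) holds, then there are $D\ni j$ and a law of $\pi$ such that
\begin{equation}\label{peruser}
r_k\le I(X_k;Z_{jk})\quad\text{for all }k\in D.
\end{equation}

(b) If (\ref{peruser}) holds for some $D\ni j$ and $\pi$, with strict inequality for $k=j$, then (\ref{cond}) holds.

Both parts remain true if the inputs are independent given $V$ and all mutual informations are conditioned on $V$.
\end{lemma}

\begin{IEEEproof}
(a) Put $f(A)=I(X_A;Y_j)-r(A)$. If $j\notin A$, then (\ref{cond}) with $S=\bar A$ gives a set $\tilde S$ with $f(A\cup\tilde S)>f(A)$. A maximizer $D$ of $f$ therefore contains $j$. For $S\subseteq D$, the inequality $f(D)\ge f(D\setminus S)$ reads
\[
r(S)\le I(X_S;Y_j|X_{D\setminus S}).
\]
These inequalities define a polymatroid. Each of its points is dominated by a convex combination of its successive decoding vertices \cite{Edmonds,TH}. The vertex of an ordering gives user $k$ the mutual information between $X_k$ and $Y_j$, conditioned on the preceding inputs. Taking the weights of the combination as the law of $\pi$ gives (\ref{peruser}).

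(b) Given $S\ni j$, take $\tilde S=S\cap D$. Every predecessor of a user in $\tilde S$ lies in $\tilde S\cup\bar S$. Conditioning on further independent inputs does not decrease the mutual information between $X_k$ and $Y_j$. The chain rule therefore gives
\[
r(\tilde S)<\sum_{k\in\tilde S}I(X_k;Z_{jk})\le I(X_{\tilde S};Y_j|X_{\bar S}).
\]
Conditioning on $V$ changes neither argument.
\end{IEEEproof}

\medskip
\noindent{\bf Step II:} Rounding the input distributions

For an integer $n\ge4q^2$, let $\cP_n$ be the set of distributions on $\cX$ with at least $q-1$ entries in $\{(i/n)^2:0\le i\le n\}$. Then $|\cP_n|\le q(n+1)^{q-1}$. Put $s=2q^3/n^2$. A subscript on $I$, $H$ or $\E$ indicates the input distribution.

\begin{lemma}\label{L2}
For every product distribution $P$ on $\cX^K$, there is a random product distribution $Q$ with marginals in $\cP_n$ that has the following properties. For every $k$ and every channel from $\cX^K$ to a finite variable $Z$,
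\begin{equation}\label{mean}
\E\,I_Q(X_k;Z)\ge I_P(X_k;Z)-qs,
\end{equation}
and, for $0<\epsilon\le1$,
\begin{multline}\label{tail}
\Pr\{I_Q(X_k;Z)<I_P(X_k;Z)-\epsilon-2\sqrt{qs}\}\\
\le\exp\Big(-\frac{\epsilon^2}{20\sqrt q\,s}\Big).
\end{multline}
\end{lemma}

\begin{IEEEproof}
Round the marginals $P_k$ independently, as follows. Let $x_0$ be a most likely symbol of $P_k$. Round every other entry at random to one of its two neighboring grid values, preserving its mean, and give the remaining mass to $x_0$. Then $\E Q_k=P_k$, and $Q_k$ takes at most $2^{q-1}$ values.

Each entry $Q_k(x)$ ranges in an interval $[a_x,b_x]$ containing $P_k(x)$. For $x\ne x_0$, we have $\sqrt{b_x}-\sqrt{a_x}=1/n$ and $b_x-a_x\le2/n$. For $x_0$, the interval has length at most $2(q-1)/n$, and $a_{x_0}\ge1/q-2q/n\ge1/(2q)$. Hence
\begin{equation}\label{hell}
\sum_x(\sqrt{b_x}-\sqrt{a_x})^2\le\frac{q-1+2q(q-1)^2}{n^2}\le s.
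\end{equation}

We use the following result \cite[Eq.\ (2)]{OP}. If any two rows $p,p'$ of a channel satisfy $\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2\le s$, then the channel contracts every relative entropy by a factor $s$. By (\ref{hell}), this applies to the channel that takes the random variable $Q_k$ as input and outputs $X_k\sim Q_k$.

Let $\lambda_k$ be the law of $Q_k$. Applying the contraction to point masses gives
\[
I(X_k;Q_k)=\E\,D(Q_k\|P_k)\le sH(\lambda_k)\le qs.
\]
In the joint distribution of $Q$, the inputs and $Z$, the inputs have law $P$. Thus
\begin{align*}
\E\,I_Q(X_k;Z)&=H(X_k|Q_k)-H(X_k|Z,Q)\\
&\ge H(X_k)-qs-H(X_k|Z),
\end{align*}
which is (\ref{mean}).

For (\ref{tail}), we first tensorize the contraction, in the manner of \cite{AG}. Let $\nu$ be any law of $(Q_1,\dots,Q_K)$, and let $P'$ be the resulting law of the inputs. Write $X^{k-1}$ and $Q^{k-1}$ for the first $k-1$ components. Given $Q^{k-1}$, the variables $X^{k-1}$ and $X_k$ are independent. The chain rule and convexity give
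\begin{align}
D(P'\|P)&\le\sum_k\E\,D(P'_{X_k|Q^{k-1}}\|P_k)\nonumber\\
&\le s\sum_k\E\,D(\nu_{Q_k|Q^{k-1}}\|\lambda_k)\nonumber\\
&=sD\Big(\nu\Big\|\prod_k\lambda_k\Big).\label{tensor}
\end{align}

Let $\ell=-\log P(X_k|Z)\ge0$, with the posterior computed under $P$. It is finite under $Q$, because $\E Q=P$ implies $Q\ll P$. We have $H_P(X_k|Z)=\E_P\ell$ and $H_Q(X_k|Z)\le\E_Q\ell$. Moreover,
\[
\E_Pe^{\ell/2}=\E_P\sum_x\sqrt{P(x|Z)}\le\sqrt q.
\]
Now use $e^u\le1+u+u^2e^u/2$ for $u\ge0$, and $\ell^2e^{\ell/4}\le9e^{\ell/2}$. For $0<\eta\le1/4$, these give
\[
\log\E_Pe^{\eta\ell}\le\eta\,\E_P\ell+5\sqrt q\,\eta^2.
\]

Suppose that the event $\{\E_Q\ell>\E_P\ell+\epsilon\}$ has probability $\beta>0$, and let $\nu$ be the law of $Q$ conditioned on it. Then $\E_{P'}\ell>\E_P\ell+\epsilon$, and (\ref{tensor}) gives $D(P'\|P)\le s\log(1/\beta)$. The variational inequality $\eta\,\E_{P'}\ell\le D(P'\|P)+\log\E_Pe^{\eta\ell}$ yields
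\[
\eta\epsilon\le s\log(1/\beta)+5\sqrt q\,\eta^2.
\]
With $\eta=\epsilon/(10\sqrt q)$, this bounds $\beta$ by the right side of (\ref{tail}).

Finally, $u\mapsto-u^2\log u^2$ is $2$-Lipschitz on $[0,1]$. By (\ref{hell}) and the Cauchy--Schwarz inequality, $|H(Q_k)-H(P_k)|\le2\sqrt{qs}$ always holds. This proves (\ref{tail}).
\end{IEEEproof}

\medskip
\noindent{\bf Step III:} Choosing the library

Let $0<\delta\le1$ and $0<\beta\le1/4$. Take $\epsilon=\delta/4$. Choose $n\le C\delta^{-1}\sqrt{\log(1/\beta)}$ so that $2\sqrt{qs}\le\delta/4$ and the right side of (\ref{tail}) is at most $\beta$. The library consists of all i.i.d.\ codes with distribution in $\cP_n$ and rate a multiple of $\delta/4$ in $[0,\log q]$. Its size is at most
\begin{equation}\label{size}
C\delta^{-q}(\log(1/\beta))^{\frac{q-1}{2}}.
\end{equation}

By convexity, it suffices to treat a vector $\br$ and a product distribution $P$ that satisfy (\ref{cond}) at every $j$ with $r_j>0$. For each such $j$, take $D_j$ and the variables $Z_{jk}$ from Lemma \ref{L1}(a). Note that $r_j\le\log q$. Define
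\begin{equation}\label{rprime}
r'_k=\frac\delta4\Big\lfloor\frac4\delta\max\Big\{r_k-\frac{3\delta}4,\,0\Big\}\Big\rfloor\ge r_k-\delta.
\end{equation}

Draw $Q$ from Lemma \ref{L2}. Call $(j,k)$ \emph{bad} if $k\in D_j$, $r'_k>0$ and $I_Q(X_k;Z_{jk})<r_k-\delta/2$. Each pair is bad with probability at most $\beta$. Suppose that $r'_j>0$ and no pair $(j,k)$ is bad. Then $\br'$ satisfies (\ref{peruser}) under $Q$, strictly for $k=j$. By Lemma \ref{L1}(b), the codes $(r'_k,Q_k)$ give $t_j=r'_j$.

With $\beta=1/(2K^2)$, some realization of $Q$ has no bad pair. It satisfies (\ref{gap}), and (\ref{size}) is the claimed bound.\hfill\IEEEQED

\section{Proof of the Lower Bound in Theorem \ref{T1}}
\label{AppLower}
Fix a library and an integer $m\ge1$. Call the first $m$ users \emph{control users}. For each choice of their codes, consider the joint distribution of their $m$ input symbols, averaged over messages, codebooks and the $N$ symbol times. Fix a limit point $\mu$ of these distributions as $N\to\infty$, and write $\mu_i$ for its marginals. The distribution $\mu$ need not be a product. There are at most $L^m$ such distributions, and they do not depend on the network.

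\medskip
\noindent{\bf Step I:} Constructing the network

Let $T$ be a prime, with $2\le h\le T$ and $m+hT\le K$. Choose $\rho\in(0,1]$, numbers $\theta_1,\dots,\theta_m\in[0,1]$, and \emph{tests} $\phi_\tau:\cX^m\to[0,1]$ for $\tau\in\mathbb Z_T$. A shorter list of tests is extended by repetition.

The receiver of control user $i$ observes $X_i$ with probability $\theta_i$, and an erasure otherwise. The next $hT$ users are \emph{data users}, indexed by $(u,v)\in\{0,\dots,h-1\}\times\mathbb Z_T$. Any remaining users have constant outputs and affect no one.

A \emph{line of slope $\tau$} is a set $\{(u,v+\tau u):0\le u<h\}$. The lines of each slope partition the data users. Two data users with different first coordinates lie on exactly one common line.

At each time, the channel draws conditionally independent bits $U_*$ and $U_\tau$, $\tau\in\mathbb Z_T$, with means $\rho$ and $\phi_\tau(X_1,\dots,X_m)$ respectively. The receiver of data user $j$ observes all these bits, together with:
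\begin{itemize}
\item the sum modulo $q$ of all data inputs, if $U_*=1$;
\item the inputs of the other users on the line of slope $\tau$ through $j$, for each $\tau$ with $U_\tau=1$;
\item the inputs of the other data users with the same first coordinate as $j$.
\end{itemize}
Every output alphabet has at most $2^{T+1}(q+1)^{hT}\le(3q)^K$ letters.

\begin{lemma}\label{L3}
(a) Let $P$ be a distribution on $\cX^m$ with $\E_P\phi_\tau\ge\rho$ for all $\tau$. Give all data users a common rate below $\rho\log q$, and all other users rate zero. This vector lies in $\cR_{\rm ts}(W)$. If $P$ is a product, it lies in $\cR(W)$, and it remains there if each control user $i$ is given a rate below $\theta_iH(P_i)$.

(b) For every $\bg$, let $\mu$ be the distribution associated with its control part. Then $t_i\le\theta_iH(\mu_i)$ for each control user, and the average throughput $\bar t$ of the data users satisfies
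\begin{equation}\label{line}
\bar t\le\frac{\rho+(h-1)\min_\tau\E_\mu\phi_\tau}{h}\,\log q.
\end{equation}
\end{lemma}

\begin{IEEEproof}
(a) Let the control inputs have law $P$, and let the data inputs be uniform and independent. If $P$ is not a product, take $V$ to be the vector of control inputs. At data receiver $j$, apply Lemma \ref{L1}(b) with $D$ the set of data users, in an ordering that puts $j$ last. Every other data input is revealed with probability at least $\rho$. Given the other data inputs, the sum reveals $X_j$ with probability $\rho$. Hence every mutual information in (\ref{peruser}) is at least $\rho\log q$. At control receiver $i$, take $D=\{i\}$.

(b) The bound on $t_i$ follows from Fano's inequality and the concavity of entropy, along the subsequence defining $\mu$.

For (\ref{line}) we use a simulation argument familiar from index coding \cite{BBJK}. Fix a line of slope $\tau$, and let $A$ be the set of its users with positive throughput. If $A$ is nonempty, pick $j\in A$. Give receiver $j$ the codebooks, all the bits $U$, and the messages of the data users outside $A$. This side information is independent of the messages of $A$.

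After decoding its own message, receiver $j$ can reconstruct the observation of every other receiver in $A$. Indeed, those receivers see the same sum, and they see individual inputs from $A$ only when $U_\tau=1$. Hence receiver $j$ can decode all messages of $A$ with vanishing error probability.

Given the side information, the unknown part of its observation consists of one symbol whenever $U_*=1$, and at most $h-1$ symbols whenever $U_\tau=1$. Fano's inequality along the subsequence defining $\mu$ gives
\[
\sum_{k\in A}t_k\le\big(\rho+(h-1)\E_\mu\phi_\tau\big)\log q.
\]
Summing over the $T$ lines of slope $\tau$ proves (\ref{line}).
\end{IEEEproof}

\medskip
\noindent{\bf Step II:} Choosing the tests

Let $\cF$ consist of the events
\[
\big\{\,|\{i\in S:X_i=x\}|\ge b\,\big\}
\]
and their complements, for $x\in\cX$, $S\subseteq\{1,\dots,m\}$ and $b\in\{1,\dots,m\}$. Then $|\cF|\le2qm2^m$. For product distributions on $\cX^m$, put $\|P-P'\|=\sum_{i,x}|P_i(x)-P'_i(x)|$.

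\begin{lemma}\label{L4}
Let $P$ and $P'$ be product distributions.

(a) If $|P(E)-P'(E)|\le\sigma\le1/4$ for all $E\in\cF$, then $\|P-P'\|\le16q\sigma\sqrt m$.

(b) If $\|P-P'\|>4qa\sqrt m$ with $a>0$, then some $E\in\cF$ has $P(E)\ge1-1/(4a^2)$ and $P'(E)\le1/(4a^2)$.
\end{lemma}

\begin{IEEEproof}
For some symbol $x$, the set $S=\{i:P_i(x)>P'_i(x)\}$ satisfies
\[
\Delta:=\sum_{i\in S}\big(P_i(x)-P'_i(x)\big)\ge\frac{\|P-P'\|}{2q}.
\]
Let $M$ count the occurrences of $x$ in $S$. If its mean under $P'$ is $w$, its mean under $P$ is $w+\Delta$. Its variance is at most $m/4$ under any product distribution. Part (b) follows from Chebyshev's inequality with $E=\{M\ge w+\Delta/2\}$.

For (a), change the marginals in $S$ from $P'$ to $P$ one at a time. Changing marginal $i$ raises $\Pr\{M\ge b\}$ by
\[
\big(P_i(x)-P'_i(x)\big)\Pr\{M_i=b-1\},
\]
where $M_i$ is the count over $S\setminus\{i\}$ under the current distribution. The mean of $M_i$ lies in $[w-1,w+\Delta]$. With probability at least $3/4$, $M_i$ therefore lies in
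\[
[\,w-1-\sqrt m,\ w+\Delta+\sqrt m\,].
\]
This interval contains at most $\Delta+4\sqrt m$ integers. Summing over $i$, and over the $b$ with $b-1$ in the interval, gives $3\Delta/4\le\sigma(\Delta+4\sqrt m)$. Since $\sigma\le1/4$, it follows that $\Delta\le8\sigma\sqrt m$.
\end{IEEEproof}

\medskip
\noindent{\bf Step III:} Choosing a target that the library misses

Draw $P=\prod_{i=1}^mP_i$ at random. The $P_i$ are independent, and each is the midpoint of the uniform distribution on $\cX$ and a uniformly random point of the probability simplex. Thus
\begin{equation}\label{Prange}
\frac1{2q}\le P_i(x)\le\frac{q+1}{2q},\qquad H(P_i)\ge\frac12\log q>\frac13.
\end{equation}
An $\ell_1$ ball of radius $z$ in dimension $d$ has volume $(2z)^d/d!\le(2ez/d)^d$. In $q-1$ free coordinates, the simplex has volume $1/(q-1)!\ge(q-1)^{-(q-1)}$. Hence, for every fixed product distribution $P'$,
\begin{equation}\label{volume}
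\Pr\{\|P-P'\|\le z\}\le(4ez/m)^{m(q-1)}.
\end{equation}
Independently of $P$, draw $R_1,\dots,R_m$ independently and uniformly from $(0,1/4)$.

The throughput of a control user is either zero or the rate of its code. Therefore, over all networks and all $\bg$, the \emph{profile} $(\mu,t_1,\dots,t_m)$ takes at most $(2L)^m$ values. Let $0<\sigma\le1/8$. Call a profile \emph{close} to $(P,R)$ if
\begin{equation}\label{close}
\max_{E\in\cF}|\mu(E)-P(E)|\le\sigma,\qquad\frac1m\sum_i|t_i-R_i|\le\sigma.
\end{equation}

Fix a profile. By Lemma \ref{L4}(a), any two $P$ satisfying the first inequality are within distance $32q\sigma\sqrt m$. By (\ref{volume}), that inequality has probability at most $(128eq\sigma/\sqrt m)^{m(q-1)}$. The second inequality has probability at most $(8e\sigma)^m$. Suppose that
\begin{equation}\label{small}
L<\frac1{16e\sigma}\Big(\frac{\sqrt m}{128eq\sigma}\Big)^{q-1}.
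\end{equation}
The union bound then gives a target $(P,R)$ to which no profile is close. Fix this target.

\medskip
\noindent{\bf Step IV:} Bounding the loss

Take $m=\lfloor\log_4(K/(9q))\rfloor$. Since $K\ge36q$, we have $m\ge1$ and $m\ge c\log K$. Choose a prime $T$ between $2qm2^m$ and $4qm2^m$. Then $m+2T\le9q4^m\le K$. Use the network of Step I with $h=2$, $\rho=1/2$, $\theta_i=R_i/H(P_i)$, and the tests
\[
\phi_E=\tfrac12+\tfrac12\big(\mathbf 1_E-P(E)\big),\qquad E\in\cF.
\]
By Lemma \ref{L3}(a), $\cR(W)$ contains vectors arbitrarily near the one with data rates $\frac12\log q$ and control rates $R_i$.

Fix $\bg$ and put $\omega=\max_{E\in\cF}|\mu(E)-P(E)|$. Since $\cF$ is closed under complements, $\min_E\E_\mu\phi_E=(1-\omega)/2$. By (\ref{line}), the average loss of the data users satisfies
\[
\Lambda_1:=\tfrac12\log q-\bar t\ge\frac{\omega\log q}4\ge\frac\omega6.
\]
The events $\{X_i=x\}$ belong to $\cF$. With $\kappa=q\log(2q)$, (\ref{Prange}) gives
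\[
H(\mu_i)\le-\sum_x\mu_i(x)\log P_i(x)\le H(P_i)+\kappa\omega.
\]
Hence $t_i\le R_i+\kappa\omega$ by Lemma \ref{L3}(b). The average loss of the control users, $\Lambda_2=\frac1m\sum_i(R_i-t_i)$, therefore satisfies
\[
\Lambda_2\ge-\kappa\omega,\qquad\frac1m\sum_i|t_i-R_i|\le\Lambda_2+2\kappa\omega.
\]
Put $\Lambda=18\kappa\Lambda_1+\Lambda_2\ge3\kappa\omega+\Lambda_2$. Then $\Lambda$ is at least as large as both left sides in (\ref{close}). Since no profile is close, $\Lambda>\sigma$ for every $\bg$. As $\Lambda$ is affine in the throughput vector, the same holds for every convex combination.

Now set $\sigma=(18\kappa+2)\delta$, which is at most $1/8$ for $\delta\le\delta_0$. A library with gap $\delta$ would give a convex combination with $\Lambda\le\sigma$. Thus (\ref{small}) fails for such a library, and $L\ge c\,\delta^{-q}(\log K)^{(q-1)/2}$.\hfill\IEEEQED

\section{Proof of Theorem \ref{T2}}
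\label{AppT2}
We keep the notation of Appendix \ref{AppLower}. Put $h=\lceil2/\gamma\rceil$ and $a=\sqrt{h/(2\gamma)}$. Let $m$ be the largest integer with $(2qm2^m+1)^h\le\sqrt K$. For fixed $q$ and $\gamma$, $m$ has order $\log K$.

For a product distribution $P$, let $\cF_P$ consist of the intersections $F$ of at most $h$ events of $\cF$ that satisfy $P(F)\ge1-\gamma/2$. The whole space is included, and $|\cF_P|\le\sqrt K$. Say that $\mu$ \emph{covers} $P$ if $\mu(F)>\gamma/2$ for every $F\in\cF_P$.

We claim that one $\mu$ cannot cover $h$ distributions $P^1,\dots,P^h$ at pairwise distances above $4qa\sqrt m$. The argument uses pairwise comparison sets, as in density estimation \cite{DL}. By Lemma \ref{L4}(b), for $i\ne j$ there are complementary events $E_{ij},E_{ji}\in\cF$ with $P^i(E_{ij})\ge1-1/(4a^2)$. The sets $F_i=\bigcap_{j\ne i}E_{ij}$ are disjoint, and
\[
P^i(F_i)\ge1-\frac h{4a^2}=1-\frac\gamma2.
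\]
Hence $F_i\in\cF_{P^i}$. Covering would give $\sum_i\mu(F_i)>h\gamma/2\ge1$, which is impossible.

It follows that the distributions covered by one $\mu$ lie in fewer than $h$ balls of radius $4qa\sqrt m$. By (\ref{volume}), a random $P$ is covered by one of the at most $L^m$ distributions $\mu$ with probability at most
\[
\Big[Lh\Big(\frac{16eqa}{\sqrt m}\Big)^{q-1}\Big]^m.
\]
This is less than one if $L\le c_\gamma(\log K)^{(q-1)/2}$ with $c_\gamma$ small enough. Fix an uncovered $P$.

For large $K$, the prime number theorem gives a prime $T\ge\max\{h,\sqrt K\}$ with $(1-\gamma)K\le hT\le K-m$. Build the network with $\rho=1-\gamma/2$, all $\theta_i=0$, and the indicators of the sets in $\cF_P$ as tests. Lemma \ref{L3}(a) gives the first assertion for the data users. For every $\bg$, some test has $\E_\mu\phi_\tau\le\gamma/2$. Then (\ref{line}) gives
\[
\bar t\le(1/h+\gamma/2)\log q\le\gamma\log q.
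\]
All other receivers have constant outputs.\hfill\IEEEQED

\section{Proof of Theorem \ref{T3}}
\label{AppT3}
For the lower bound, choose $\gamma$ with $(1-2\gamma)\log q>\delta$. Apply Theorem \ref{T2} to the first $K'=\min\{K,\lfloor B/\log(3q)\rfloor\}$ pairs, and disconnect the others. The resulting network has output alphabets of size at most $(3q)^{K'}\le e^B$, and the library does not have gap $\delta$ on it.

For the upper bound, we may assume $\delta\le1$. Theorem \ref{T1} gives the bound in terms of $K$. For the bound in terms of $B$, repeat Step III of Appendix \ref{AppUpper} with $\delta/2$ in place of $\delta$ and with $\beta=\delta^2/(6B\log q)$. By (\ref{peruser}) and the chain rule,
\[
r(D_j)\le I(X_{D_j};Y_j)\le B.
\]
Since $r'_k>0$ requires $r_k>3\delta/8$, at most $3B/\delta$ users in $D_j$ have $r'_k>0$. Receiver $j$ therefore has a bad pair with probability at most $\delta/(2\log q)$.

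Schedule the code index vectors according to the law of $Q$. The average throughput of user $j$ is at least $r'_j-\delta/2\ge r_j-\delta$. By (\ref{size}), the library has size at most $C\delta^{-q}(\log(B/\delta))^{(q-1)/2}$.\hfill\IEEEQED

\section{Proof of Theorem \ref{T4}}
\label{AppT4}

\noindent{\bf Step I:} The upper bound

Choose $n\le C\delta^{-1/2}$ with $qs\le\delta/2$. Use the i.i.d.\ codes with distribution in $\cP_n$ and rate a multiple of $\delta/4$ in $[0,\log q]$. There are at most $C\delta^{-(q+1)/2}$ of them.

Every point of the capacity region is dominated by a convex combination of successive decoding vertices for product inputs \cite{CT,TH}. It therefore suffices to treat one vertex $v_k(P)=I_P(X_k;Z_k)$. Here $Z_k$ consists of the output and the inputs preceding $k$ in a fixed ordering.

Draw $Q$ from Lemma \ref{L2}. Give user $k$ the distribution $Q_k$ and the largest library rate not exceeding $\max\{v_k(Q)-\delta/4,0\}$. By Lemma \ref{L1}(b), every positive rate is delivered, so $t_k\ge v_k(Q)-\delta/2$. Scheduling according to the law of $Q$ and using (\ref{mean}) gives an average throughput of at least $v_k(P)-\delta$.

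\medskip
\noindent{\bf Step II:} The lower bound

Draw a distribution $P$ on $\cX$ as in Step III of Appendix \ref{AppLower}, with $m=1$. Independently, draw $\theta$ uniformly from $[1/2,1]$. By (\ref{Prange}),
\[
b(x)=\frac{\log(2qP(x))}{2\log q}\in[0,1].
\]
Only users 1 and 2 affect the channel. With probability $1-\theta$, the output is an erasure. Otherwise it reveals $X_1$, and it also reveals $X_2$ with probability $b(X_1)$. The capacity region contains the point
\[
r_1=\theta H(P),\qquad r_2=\theta\log q\sum_xP(x)b(x),
\]
for which $r_1+2r_2=\theta\log(2q)$.

For each code of user 1, fix a limit point $p$ of its average input distribution. Fano's inequality, with the message of the other user given, yields
\[
t_1\le\theta H(p),\qquad t_2\le\theta\log q\sum_xp(x)b(x).
\]
Since $2\log q\sum_xp(x)b(x)=\log(2q)-H(p)-D(p\|P)$, we obtain
\[
(r_1-t_1)+2(r_2-t_2)\ge\theta D(p\|P)+\big(\theta H(p)-t_1\big).
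\]
Both terms on the right are nonnegative. If the library has gap $\delta$, the left side is at most $3\delta$ for some $\bg$. By Pinsker's inequality, this $\bg$ satisfies
\begin{equation}\label{macclose}
\|p-P\|\le\sqrt{12\delta},\qquad0\le\theta H(p)-t_1\le3\delta.
\end{equation}

For $\delta\le\delta_0$, the first inequality and (\ref{Prange}) imply $H(p)\ge1/4$. The second then confines $\theta$ to an interval of length at most $12\delta$. By (\ref{volume}), a fixed pair $(p,t_1)$ satisfies (\ref{macclose}) with probability at most $C\delta^{(q-1)/2}\cdot\delta$. There are at most $2L$ pairs, and one of them must satisfy (\ref{macclose}) for every $(P,\theta)$. Hence $L\ge c\,\delta^{-(q+1)/2}$.\hfill\IEEEQED

\section{Proof of Theorem \ref{T5}}
\label{AppT5}

\noindent{\bf Step I:} The upper bound

We sample the time sharing variable, as in the sparse approximation of mixed strategies \cite{Alt}. Choose $n\le C\delta^{-1/2}$ with $qs\le\delta/4$. Choose an integer $J\le C\delta^{-2}\log K$ with
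\[
\exp\Big(-\frac{J\delta^2}{8\log^2q}\Big)<K^{-2}.
\]
The library consists of random codes with independent symbols whose distributions repeat with period $J$ and belong to $\cP_n$. The rates are the multiples of $\delta/4$ in $[0,\log q]$. The logarithm of its size is at most $C\delta^{-2}\log(1/\delta)\log K$.

Let $\br$ satisfy the conditional form of (\ref{cond}) at every $j$ with $r_j>0$. Take $D_j$ and $Z_{jk}$ from Lemma \ref{L1}(a), so that $r_k\le I(X_k;Z_{jk}|V)$. Draw $J$ independent copies of $V$. Round the corresponding product distributions independently by Lemma \ref{L2}, obtaining $Q^1,\dots,Q^J$.

By (\ref{mean}), the variables $I_{Q^i}(X_k;Z_{jk})\in[0,\log q]$, $i=1,\dots,J$, are i.i.d.\ with mean at least $r_k-\delta/4$. Hoeffding's inequality and the union bound give a realization with
\[
\frac1J\sum_{i=1}^JI_{Q^i}(X_k;Z_{jk})\ge r_k-\frac\delta2
\]
for all the at most $K^2$ pairs $(j,k)$. By Lemma \ref{L1}(b), the rates (\ref{rprime}) satisfy the conditional form of (\ref{cond}) at every $j$ with $r'_j>0$, with $V$ now uniform on $\{1,\dots,J\}$.

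Regard $J$ consecutive channel uses as one. The periodic codes become i.i.d.\ codes, and \cite[Theorem 1]{Luo} shows that these rates are delivered. The strict inequalities absorb the fewer than $J$ symbols left over at the end of a slot.

\medskip
\noindent{\bf Step II:} The lower bound

We use Alon's rank bound \cite[Theorem 1.1]{Alon}, which is also applied there to distributions with small bias. Suppose that a real $n\times n$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\epsilon$, where $n^{-1/2}\le\epsilon<1/4$. Then its rank is at least $c_0\log n/(\epsilon^2\log(1/\epsilon))$, for an absolute constant $c_0>0$.

Take $\delta_0<1/112$, $d=\lfloor\log_2K\rfloor-4$ and $m=6d$. The assumption on $\delta$ gives $\delta\ge2^{-d/2}$ and $d\ge c\log K$. Choose a prime $T$ between $2^{d+1}$ and $2^{d+2}$, so that $m+2T\le K$.

For an injection $\xi:\mathbb F_2^d\to\cX^m$, build the network of Appendix \ref{AppLower} with $h=2$, $\rho=1/2$ and all $\theta_i=0$. The tests are the indicators of the images under $\xi$ of the affine hyperplanes of $\mathbb F_2^d$. There are fewer than $2^{d+1}$ of them. Each has mean $1/2$ under the uniform distribution on the range of $\xi$.

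By Lemma \ref{L3}(a), $\cR_{\rm ts}(W)$ contains the vector with data rates $\frac12\log q-\delta$. If the library has gap $\delta$, some $\bg$ has $\bar t\ge\frac12\log q-2\delta$. By (\ref{line}), its distribution $\mu$ gives every test a mean of at least $1/2-6\delta$.

Call $x\in\cX^m$ \emph{heavy} for $\mu$ if $\mu(x)\ge\delta2^{-d}$. There are at most $2^d/\delta$ heavy points. For $z\in\mathbb F_2^d$, put $\nu(z)=\mu(\xi(z))$ if $\xi(z)$ is heavy, and $\nu(z)=0$ otherwise. Every affine hyperplane has $\nu$-mass at least $1/2-7\delta$, and the total mass is at most one. The normalization $\bar\nu$ of $\nu$ therefore satisfies
\[
\Big|\sum_z\bar\nu(z)(-1)^{y\cdot z}\Big|\le\frac{14\delta}{1-14\delta}\le28\delta\qquad\text{for all }y\ne0.
\]
Consider the $2^d\times2^d$ matrix with entries $\sum_z\bar\nu(z)(-1)^{(y+y')\cdot z}$. Its rank is at most the support size of $\nu$, and Alon's bound applies with $\epsilon=28\delta$. Hence at least $M$ of the points $\xi(z)$ are heavy for $\mu$, where $M$ is a positive integer that depends only on $d$ and $\delta$ and satisfies
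\[
M\ge\frac{c\,d}{\delta^2\log(1/\delta)}.
\]

Now let $\xi$ be a uniformly random injection. For a fixed $\mu$, the probability that at least $M$ of its values are heavy is at most
\[
\binom{2^d}{M}\Big(\frac{2^d}{\delta q^m}\Big)^M\le\Big(\frac{4^d}{\delta q^m}\Big)^M\le q^{-mM/2}.
\]
For every $\xi$, this event must occur for one of the at most $L^m$ distributions $\mu$. Thus $L^mq^{-mM/2}\ge1$, and $\log L\ge\frac M2\log q$.

Finally, the capacity region contains $\cR_{\rm ts}(W)$, so the same bound applies to it.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{LE} J. Luo and A. Ephremides, ``A new approach to random access: Reliable communication and reliable collision detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{WL} Z. Wang and J. Luo, ``Error performance of channel coding in random access communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
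\bibitem{Luo} J. Luo, ``A generalized channel coding theory for distributed communication,'' \emph{IEEE Trans. Commun.}, vol. 63, 2015; arXiv:1306.1632.
\bibitem{BEK} B. Bandemer, A. El Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015; arXiv:1210.4596.
\bibitem{THL} Y. Tang, F. Heydaryan, and J. Luo, ``Distributed capacity of a multiple access channel,'' arXiv:1805.02558, 2018.
\bibitem{FK} L. Farkas and T. K\'oi, ``Random access and source-channel coding error exponents for multiple access channels,'' arXiv:1301.6412, 2013.
\bibitem{SF} N. Shulman and M. Feder, ``The uniform distribution as a universal prior,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{BBP} Y. Babichenko, S. Barman, and R. Peretz, ``Empirical distribution of equilibrium play and its testing application,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
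\bibitem{AB} I. Arieli and Y. Babichenko, ``Simple approximate equilibria in games with many players,'' arXiv:1701.07956, 2017.
\bibitem{Chang} C. Chang, ``Interference channel capacity region for randomized fixed-composition codes,'' arXiv:0901.3809, 2009.
\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{TH} D. Tse and S. Hanly, ``Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{OP} O. Ordentlich and Y. Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022; arXiv:2010.01987.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, 1976.
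\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{DL} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{CT} T. Cover and J. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Alt} I. Alth\"ofer, ``On sparse approximations to randomized strategies and convex combinations,'' \emph{Linear Algebra Appl.}, vol. 199, 1994.
\bibitem{Alon} N. Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.
\end{thebibliography}

\end{document}
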